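# The Number of Passes Needed for Estimating Normalizing Constants of Nearly Log-Concave Densities via Posterior Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many estimators of a normalizing constant post-process a posterior sample by evaluating the unnormalized density at perturbed draws. We determine, up to logarithmic factors, how many successive passes of evaluations are needed at polynomial cost. The draws are independent. The posterior on $\mathbb R^n$ is only assumed to lie within a sufficiently small inverse-polynomial total variation distance of a density $e^{-V}$, where the Hessian of $V$ is at least the identity and has Frobenius norm at most $S$. For $4\sqrt n\le S\le n$ the answer is $\sqrt S$. An explicit estimator attains this rate. With fewer passes, every estimator misses some normalizing constant in the class by a factor as large as its whole budget, with probability almost one half. For condition numbers between $(\log n)^{22}$ and $n^{o(1)}$ the answer is $n^{1/4+o(1)}$, although $n^{o(1)}$ passes suffice when the posterior equals $e^{-V}$ exactly.

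Key Words: Normalizing constant; Generalized Harmonic Mean; Inflated density ratio; Langevin diffusion; Adaptive complexity; Minimax lower bound.

## 1 Introduction

Bayesian model comparison requires the value of

$$c=\int_{\mathbb R^n}g(\theta)\,d\theta, \tag{1}$$

where $g\ge0$ can be evaluated pointwise and a sample from $\tilde g=g/c$ is usually at hand. Estimators that recycle this sample include the harmonic mean (Newton and Raftery, 1994), its generalization (Gelfand and Dey, 1994), and bridge sampling (Meng and Wong, 1996; Meng and Schilling, 2002). Petris and Tardella (2007) proposed to compare $g$ with a perturbation of itself whose mass has a known relation to $c$. Their method is intended for arbitrary densities and only evaluates $g$ at displaced draws. They proved that its variance is finite for classes of univariate targets, and found it accurate for a normal target in dimension 100.

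We ask how far such post-processing can go in high dimension, and how often the perturbation has to be repeated. For exactly log-concave, well-conditioned targets, polynomial-cost algorithms exist that need no initial sample (Brosse et al., 2018; Ge et al., 2020). Posteriors, however, are often only close to log-concave ones (see for instance Nickl and Wang, 2024). If closeness in total variation is all we know, then $g$ is arbitrary wherever the posterior has negligible mass, and the sample is what tells us where $g$ is informative.

For this problem we give upper and lower bounds on the number of passes which agree up to logarithmic factors, under the curvature and closeness conditions of Section 2. Section 3 constructs the estimator and Section 4 proves the lower bound. Section 5 discusses related work.

## 2 Estimators based on passes over a posterior sample

**Passes**

A *$(T,R)$-estimator* receives $\theta_1,\dots,\theta_T$ i.i.d. from $\tilde g$. It evaluates $g$ exactly at no more than $T$ points, arranged in $R$ passes. The points of a pass may depend in any way on the draws, on earlier passes and on auxiliary randomness. Other computation is free.

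Example. The estimator of Petris and Tardella (2007) needs $g(\theta_t)$ and the inflated density at $\theta_t$, which is the value of $g$ at a known image of $\theta_t$. This takes one pass, even if the inflated mass is tuned over a grid. Recentering at the empirical mode takes one more. Generalized harmonic mean and bridge estimators whose auxiliary density is fitted to the pairs $(\theta_t,g(\theta_t))$ also take at most two passes.

**Nearly log-concave densities**

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal G(S,\varepsilon)$ be the class of measurable $g\ge0$, with $0<c<\infty$, for which there is a probability density $q=e^{-V}$, $V\in C^2(\mathbb R^n)$, such that

NL1 $\quad\int|\tilde g-q|\le\varepsilon$,

NL2 $\quad\nabla^2V\succeq I$ and $\|\nabla^2V\|_F\le S$ everywhere.

The estimator does not know $q$. Necessarily $S\ge\sqrt n$. The usual condition $I\preceq\nabla^2V\preceq\kappa I$ gives NL2 with $S=\kappa\sqrt n$. Below, $C$ and $c_0$ denote positive absolute constants, not always the same.

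**Theorem 1.** *Let $n\ge2$, $S\ge\sqrt n$, $0<\alpha\le1/2$ and $A=S/\alpha$. There is a $(T,R)$-estimator with*

$$T\le A^C,\qquad R\le C\sqrt S\,\log^2A,$$

*such that $Pr\{|\log\hat c-\log c|\le\alpha\}\ge0.9$ for every $g\in\mathcal G(S,A^{-C})$.*

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Suppose that $T\ge n\ge n_0$, $4\sqrt n\le S\le n$ and*

$$1\le R\le\frac{\sqrt S}{(\log T)^{20}}. \tag{2}$$

*Then for every $(T,R)$-estimator there is $g\in\mathcal G(S,1/T)$ such that*

$$Pr\{c/T\le\hat c\le cT\}\le0.51 .$$

*If $S=4\sqrt n$, one can also require $\nabla^2V\preceq(\log T)^{21}I$.*

Take $T=n^a$ and $\varepsilon=n^{-a}$, with $a$ any sufficiently large constant, and fix the accuracy $\alpha$. For $4\sqrt n\le S\le n$ the optimal number of passes is then $\sqrt S$, up to powers of $\log n$. If NL2 is replaced by $I\preceq\nabla^2V\preceq\kappa I$ with $(\log n)^{22}\le\kappa\le n^{o(1)}$, the optimal number is $n^{1/4+o(1)}$. In particular, none of the estimators in the Example has polynomial cost on these classes.

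**Remark 1.** *These are worst-case statements, and the constants have not been optimized for practical dimensions. The densities in Theorem 2 are close to log-concave densities but are not themselves log-concave. For $S>n$ the bounds do not match.*

## 3 Error control of perturbed draws and a new estimator

### 3.1 Perturbations with known total mass

Under NL1, the values of $g$ are unreliable on a set of small probability. The next lemma says which perturbations of a draw avoid such a set. As in Petris and Tardella (2007), the argument uses perturbed densities whose mass is known.

**Lemma 1.** *Let $\nu\propto e^{-\Phi}$ be a probability measure with $\nabla^2\Phi\preceq SI$. Let $u:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\|\nabla u\|_F\le1/2$ everywhere. Then for every Borel set $B$ and every $b\ge0$,*

$$\nu\{x:\ x+u(x)\in B,\ |u(x)|\le b\}\le2e^{Sb^2/2}\,\nu(B)^{1/2}.$$

Proof - The maps $x\mapsto x\pm u(x)$ are diffeomorphisms. Put

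$$w_\pm(x)=e^{\Phi(x)-\Phi(x\pm u(x))}\det(I\pm\nabla u(x))>0 .$$

Changing variables gives $\int1_B(x+u)\,w_+\,d\nu=\nu(B)$ and $\int w_-\,d\nu=1$.

The eigenvalues $z_i$ of $\nabla u$ satisfy $\sum|z_i|^2\le1/4$, so $\det(I-(\nabla u)^2)\ge\prod(1-|z_i|^2)\ge3/4$. Also $\Phi(x+u)+\Phi(x-u)-2\Phi(x)\le S|u|^2$. Hence $1\le2e^{Sb^2/2}(w_+w_-)^{1/2}$ wherever $|u|\le b$. The Cauchy–Schwarz inequality finishes the proof. $\diamond$

### 3.2 The estimator

Throughout, $\xi$ denotes a fresh standard normal vector. Put $V_0=-\log(cq)$ and, for a small $\eta>0$,

$$V_\eta(x)=E\,V_0(x+\eta\xi),\qquad c_\eta=\int e^{-V_\eta}.$$

The function $V_\eta$ is smooth and satisfies NL2, and $0\le V_\eta-V_0\le nS\eta^2$.

**Lemma 2.** *Let $\theta\sim e^{-V_\eta}/c_\eta$, $Y_s=\theta+\xi/\sqrt s$ and $v(s)=E|\theta-E[\theta\mid Y_s]|^2$. For every $s_*>0$,*

$$\left|\log c_\eta+E\,V_\eta(\theta)-\frac12\int_0^{s_*}v(s)\,ds-\frac n2\log\frac{2\pi e}{s_*}\right|\le\frac{nS}{2s_*}.$$

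Proof - The entropy of $\theta$ is $\log c_\eta+EV_\eta(\theta)$. It is also the mutual information of $\theta$ and $Y_{s_*}$ plus the conditional entropy of $\theta$ given $Y_{s_*}$. The mutual information equals $\frac12\int_0^{s_*}v$ (Guo et al., 2005).

The conditional entropy is at most the entropy of $\theta-Y_{s_*}$, namely $\frac n2\log(2\pi e/s_*)$. Conversely, a density with Fisher information $\mathcal I$ has entropy at least $\frac n2\log(2\pi en/\mathcal I)$ (Stam, 1959). Integration by parts gives $\mathcal I\le n(S+s_*)$ for each conditional density. $\diamond$

Given $s$ and $Y_s$, the point $X_0=\sqrt{1+s}\,\theta$ has law $\nu\propto e^{-\Phi}$, where

$$\Phi(x)=V_\eta\!\left(\frac x{\sqrt{1+s}}\right)+\frac s2\left|\frac x{\sqrt{1+s}}-Y_s\right|^2 .$$

This $\Phi$ satisfies NL2. Take an independent $P_0\sim N(0,I)$ and consider the stationary diffusion

$$dX_t=P_t\,dt,\qquad dP_t=-\nabla\Phi(X_t)\,dt-P_t\,dt+\sqrt2\,d\mathsf B_t. \tag{3}$$

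Under NL2, its semigroup has norm at most $Ce^{-c_0t}$ on the mean-zero functions in $L^2(\nu\otimes N(0,I))$ (Cao et al., 2023, Theorem 1). Applying this to the coordinates of $X$ and averaging over $Y_s$ gives

$$E|X_t-X_0|^2=2(1+s)\,v(s)\,\bigl(1+O(e^{-c_0t})\bigr). \tag{4}$$

For each of $N$ draws we choose $s_i$ uniformly in $(0,s_*)$, generate $Y_{s_i}$ and $P_0$, and compute an approximate solution $\hat X_i$ of (3) at a time $t_*$. The estimator is

$$\log\hat c=\frac n2\log\frac{2\pi e}{s_*}+\frac1N\sum_{i=1}^N\left[\log g(\theta_i)+\frac{s_*}4\left|\frac{\hat X_i}{\sqrt{1+s_i}}-\theta_i\right|^2\right]. \tag{5}$$

To solve (3), divide time into windows of length $t_0=(10S)^{-1/2}$, and reset the clock at the start of each. Let $F_t$ be the position obtained from the same initial state and noise when $\nabla\Phi$ is omitted. The Picard iterates are $X^{(0)}_t\equiv X_0$ and

$$X^{(j)}_t=F_t-\int_0^t\bigl(1-e^{-(t-r)}\bigr)\nabla\Phi\bigl(X_r^{(j-1)}\bigr)\,dr. \tag{6}$$

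The computed iterates $\hat X^{(j)}$ follow (6) from the current computed state, with two changes. The force is evaluated on a time grid of mesh $h$ and held constant between grid points. Each required value $\nabla V_\eta(y)$ is replaced by

$$\frac1{M\eta}\sum_{l=1}^M\xi_l\,\bigl\{\log g(\theta_i)-\log g(y+\eta\xi_l)\bigr\}. \tag{7}$$

After $J$ iterations, the position and velocity of $\hat X^{(J)}$ at time $t_0$ start the next window. If a zero of $g$ is met, we return $\hat c=1$. One iteration, for all draws and grid points together, takes one pass.

### 3.3 Proof of Theorem 1

Proof - Here "polynomial" means at most $A^C$. The parameters are fixed in the order

$$s_*,\ t_*,\ N,\ L,\ \eta,\ \delta,\ J,\ h,\ M,\ \varepsilon,$$

where $L$ and $\delta$ are introduced below. We shall have $t_*,L,J=O(\log A)$, and all the others are polynomial or inverse polynomial. Thus the number of evaluations is polynomial, and the number of passes is $Jt_*/t_0=O(\sqrt S\log^2A)$.

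*The ideal estimate.* Take $s_*=5nS/\alpha$. Suppose first that the draws come from $e^{-V_\eta}/c_\eta$, and that (5) uses $-V_\eta$ in place of $\log g$ together with the exact diffusion. The Poincaré inequality gives $v(s)\le n$, $Var[V_\eta(\theta)]\le nS$ and $E|X_t-X_0|^4\le Cn^2$. By Lemma 2, (4) and Chebyshev's inequality, we can choose $t_*$ (a multiple of $t_0$) and $N$ so that the estimate is within $\alpha/2$ of $\log c_\eta$ with probability $0.99$. These choices do not depend on $\eta$.

For small $\eta$ and $\varepsilon$ we have $|\log c_\eta-\log c|\le\alpha/10$, and the law of the $N$ draws is within $0.01$ in total variation of the law just assumed. We keep that assumption, and also require $nS\eta^2(1+s_*)\le1/4$. By NL1 and Markov's inequality, the set

$$B=\{x:\ |\log g(x)+V_0(x)|>2\sqrt\varepsilon\}$$

has probability at most $2\sqrt\varepsilon$ under $e^{-V_\eta}/c_\eta$.

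*The exact iterates.* In each window put $D=\int_0^{t_0}|\nabla^2\Phi(X_r)P_r|\,dr$. At a fixed time, $P_r$ is standard normal and independent of $X_r$, so NL2 gives

$$E\exp\bigl\{|\nabla^2\Phi(X_r)P_r|^2/(4S^2)\bigr\}\le\sqrt2 .$$

By Jensen's inequality, $Pr\{D>St_0\sqrt L\}\le\sqrt2\,e^{-L/4}$. So for some $L=O(\log A)$ the following event $\mathcal E$ has probability at least $0.99$: in every window $D\le St_0\sqrt L$, and for every draw both $\int_0^{t_*}|P_r|^2dr$ and $|\nabla V_0(\theta_i)|$ are polynomially bounded.

For $j\ge1$ the displacement $u^{(j)}=X^{(j)}-X$ satisfies

$$u^{(j)}_t=\int_0^t\bigl(1-e^{-(t-r)}\bigr)\bigl\{\nabla\Phi(X_r)-\nabla\Phi(X^{(j-1)}_r)\bigr\}\,dr. \tag{8}$$

Put $b=St_0^3\sqrt L$, so that $Sb^2\le L$. On $\mathcal E$, induction in (8) bounds both $|u^{(j)}_t|$ and $t_0|\dot u^{(j)}_t|$ by $10^{1-j}b$. Given $\delta\le\eta/7$, choose $J$ with $2\cdot10^{1-J}b\le\delta$. Then choose $h$ so that, on $\mathcal E$, each $X^{(j)}$ moves by at most $\delta$ between grid points.

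*Coupling.* At the start of a window, let $(\hat x,\hat p)$ be the computed state and put $d=|\hat x-X_0|+t_0|\hat p-P_0|$. Let $\chi$ be the cubic polynomial with

$$\chi(0)=\hat x-X_0,\quad\dot\chi(0)=\hat p-P_0,\quad\chi(t_0)=\dot\chi(t_0)=0 .$$

Then $|\chi|\le d$ and $|\ddot\chi+\dot\chi|\le Cd/t_0^2$.

For the analysis only, drive the algorithm by $d\mathsf B_t+(\ddot\chi+\dot\chi)\,dt/\sqrt2$ if $d\le3\delta$, and by $d\mathsf B_t$ otherwise. The added drift is fixed at the start of each window, and its squared norm has total integral at most $CNt_*\delta^2/t_0^4$. For small $\delta$, Girsanov's theorem and Pinsker's inequality show that the law of the output changes by at most $0.01$.

When $d\le3\delta$, the force-free path of the algorithm is now $F+\chi$. Suppose every estimate of $\nabla\Phi$ so far has had error at most $\delta$. Then $d_j=\sup_t|\hat X_t^{(j)}-X_t^{(j)}|$ satisfies

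$$d_0\le d,\qquad d_j\le d+\tfrac1{10}(d_{j-1}+2\delta),$$

so $d_j\le2d+\delta$. Since $\chi$ and $\dot\chi$ vanish at $t_0$, the next window starts with discrepancy at most $\frac2{10}(2d+3\delta)+\delta\le3\delta$. The first window starts with $d=0$. Therefore, on $\mathcal E$ and up to the first inaccurate force,

$$d\le3\delta,\qquad d_j\le7\delta\le\eta. \tag{9}$$

*The evaluations avoid $B$.* In the coordinates of (3), $B$ becomes $B'=\sqrt{1+s}\,B$, and the evaluation points are $\hat X_t^{(j)}+\eta'\xi$ with $\eta'=\eta\sqrt{1+s}$.

Fix $s$, $Y_s$, a window, $j\ge1$ and a grid time $t$. The reversed process $(X_{t-r},-P_{t-r})$ solves (3) with a Brownian motion independent of $(X_t,P_t)$. Condition on that Brownian motion and on $P_t$. Then $x=X_t$ has law $\nu$, and by (8) each $u_r^{(j)}$ with $r\le t$ is a smooth function of $x$.

Since $St_0^2=1/10$, we have $\|\partial X_r/\partial x\|\le2$. If $\|\partial X_r^{(j-1)}/\partial x\|\le3$ for all $r\le t$, then (8) and NL2 give

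$$\|\partial u_r^{(j)}/\partial x\|_F\le t_0^2S(2+3)=1/2 .$$

By induction this holds for all $j$. Apply Lemma 1 to $u^{(j)}_t+\eta'\xi$ for fixed $\xi$, and then average over everything. Since $Ee^{S\eta'^2|\xi|^2}\le2$ and $E\nu(B')\le2\sqrt\varepsilon$,

$$Pr\{X_t^{(j)}+\eta'\xi\in B',\ |u_t^{(j)}|\le b\}\le Ce^L\varepsilon^{1/4}.$$

For $j=0$ the same bound follows from Lemma 1 with $x=X_0$ and $u=\eta'\xi$.

If $|x-x'|\le\eta'$, the Cauchy–Schwarz inequality gives

$$Pr\{x'+\eta'\xi\in B'\}\le2\,Pr\{x+\eta'\xi\in B'\}^{1/2}.$$

So, by (9), a given evaluation has probability at most $Ce^{L/2}\varepsilon^{1/8}$ of falling in $B$ while $\mathcal E$ holds and all earlier passes are accurate.

*Accuracy of the forces.* With $-V_0$ in place of $\log g$, the summands of (7), divided by $\eta$, have mean $\nabla V_\eta(y)$. On $\mathcal E$ and under (9), their second moments are polynomial. The number of forces to be estimated does not depend on $M$. Hence a polynomial $M$ makes all the resulting errors in $\nabla\Phi$ at most $\delta/2$, except with probability $0.01$.

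Finally, choose $\varepsilon$ so small that, except with probability $0.01$, no draw or evaluation falls in $B$ before the first inaccurate force, and the discrepancies of $2\sqrt\varepsilon$ in $\log g$ contribute at most $\delta/2$ to each force. Then no force is inaccurate and (9) holds throughout. For small $\eta,\delta,\varepsilon$, the value (5) is within $\alpha/4$ of the ideal estimate. The exceptional probabilities add up to less than $0.1$. $\diamond$

**Remark 2.** *Suppose $\tilde g=q$ and $\nabla^2V\preceq\kappa I$. Then $B$ is a null set and Lemma 1 is not needed. The same proof works with $t_0=(10\kappa)^{-1/2}$ and uses $O(\sqrt\kappa\log^2A)$ passes. Thus the factor $n^{1/4}$ for well-conditioned targets is caused by an alteration of negligible total mass.*

## 4 Investigation of a class of densities requiring many passes

The densities for Theorem 2 have the form

$$g_b(x)=e^{-|x|^2}f(x)\,\varphi_b(x),\qquad b=0,1, \tag{10}$$

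where $f$ and $\varphi_b$ are independent random functions with values in $[0,1]$. The two versions of $\varphi_b$ have very different means, but look alike within distance $\rho$ of the draws. The factor $f$ vanishes at most points, and prevents an estimator from advancing more than $\rho/R$ in one pass.

Put $\lambda=\log T$ and

$$\rho=\frac{\sqrt n}{\lambda^8},\qquad w=\frac\rho R,\qquad\ell=\frac w{\lambda^2},\qquad\tau=e^{-\lambda^3},\qquad T'=\lceil e^{\lambda^3}\rceil .$$

Condition (2) gives

$$\lambda^{40}\le S\le n,\qquad n/\ell^2=R^2\lambda^{20}\le S/\lambda^{20}. \tag{11}$$

Limits are taken as $n\to\infty$, uniformly in the admissible $T,S,R$. "With high probability" means with probability $1-o(1)$.

Let $\gamma=N(0,I/2)$. Chi-square tail bounds give $\gamma\{|x|>\sqrt n\}\le e^{-n/7}$, and every ball of radius $\sqrt n/4$ has $\gamma$-measure at most $e^{-n/2}$.

### 4.1 Auxiliary results on Gaussian fields

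Let $[x]$ be a nearest point to $x$ in the lattice $\tau\mathbb Z^n$. For a centered Gaussian field $G$, put $\hat G(x)=G([x])+\tau\xi_{[x]}$, with independent standard normal errors at the lattice points. Points are *sequentially chosen* if each depends only on earlier readings and on independent randomness.

**Lemma 3.** *Let a scalar $\hat G$ be read at no more than $Q$ distinct, sequentially chosen lattice points. Let $y$ be the vector of readings, and $\Sigma$ the covariance matrix it would have if the points were fixed.*

*(i) $E[y^\top\Sigma^{-1}y]\le Q$.*

*(ii) Suppose two covariance functions differ by at most $\Delta$ on a set containing all possible reading points. Then the two laws of the readings differ by at most $2Q\sqrt\Delta/\tau$ in total variation.*

Proof - The form $y^\top\Sigma^{-1}y$ is the sum of the squared standardized innovations, which proves (i).

For (ii) we may assume $a=Q\Delta/\tau^2\le1/2$. Since $\Sigma\succeq\tau^2I$, the two matrices satisfy $(1-a)\Sigma\preceq\Sigma'\preceq(1+a)\Sigma$. The likelihood is the Gaussian density at the realized points, so the log-likelihood ratio is at most $Qa/2+a\,y^\top\Sigma^{-1}y$. Now apply (i) and Pinsker's inequality. $\diamond$

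Say that a covariance has *range at least $\ell_0$* if it is a finite sum $\sum_jw_j\exp(-|x-y|^2/\ell_j^2)$ with $w_j\ge0$, $\sum w_j\le2$ and $\ell_j\ge\ell_0$.

**Lemma 4.** *Let $G$ have at most $n$ independent coordinates, each with range at least $\ell_0\ge1$. With high probability,*

$$\|\nabla^k\langle v,G(x)\rangle\|\le\lambda\sqrt n\,\ell_0^{-k}\qquad\text{for all }|v|=1,\ |x|\le2\sqrt n,\ k=0,1,2 .$$

Proof - Consider the process $\ell_0^k\,\partial_z^k\langle v,G(x)\rangle$, where $z$ is a unit direction. It has bounded variance, and its canonical distance is at most $C(|x-x'|+|v-v'|+|z-z'|)$. Its index set has dimension at most $3n$ and diameter $O(\sqrt n)$. Dudley's entropy bound (Adler and Taylor, 2007) gives an expected supremum of order $\sqrt{n\log n}$. Since $\lambda\ge\log n$, Markov's inequality applies. $\diamond$

The next lemma lets a smooth field imitate one with a locally constant component.

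**Lemma 5.** *There are stationary covariances $C_+$ and $C_-$, of range at least $\rho$, such that $C_+(0)-C_-(0)=1$, $C_-(0)\le7\lambda^{-3}$, and*

$$|C_+(x)-C_-(x)-1|\le e^{-\lambda^4}\quad(|x|\le4\rho),\qquad C_\pm(x)\le e^{-\lambda^4}\quad(|x|\ge\sqrt n/5).$$

Proof - Let $k=\lceil\lambda^4\rceil$, $\beta_0=\lambda^{-3}/k^2$, and $\beta_j=j^2/k^2$ for $1\le j\le k$. The Lagrange weights $a_j=\prod_{i\ne j}\beta_i/(\beta_i-\beta_j)$ satisfy $\sum a_jp(\beta_j)=p(0)$ for every polynomial $p$ of degree at most $k$. For $j\ge1$,

$$|a_j|=\frac{\lambda^{-3}}{j^2-\lambda^{-3}}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{4\lambda^{-3}}{j^2}.$$

Thus $\sum_{j\ge1}|a_j|\le7\lambda^{-3}$, $a_0>0$ and $\sum_j|a_j|\le2$. Taylor's formula gives $|\sum a_je^{-\beta_js}-1|\le2/(k+1)!$ for $0\le s\le1$.

With $a_j^\pm$ the positive and negative parts of $a_j$, set

$$C_\pm(x)=\sum_ja_j^\pm\exp\{-\beta_j|x|^2/(16\rho^2)\}.$$

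For $|x|\ge\sqrt n/5$, every exponent is at most $-\lambda^5/500$. All the assertions follow. $\diamond$

### 4.2 A factor whose mean is locally invisible

Let $m=\lceil5\lambda\rceil$, $\omega_0=\pi/2$ and $\omega_1=\pi/3$. For $0\le j<m$ define

$$\mu_{b,j}=2m^2\left(1-\cos\frac{\omega_b+2\pi j}m\right)\ge4m^2\sin^2\frac\pi{6m}\ge1 .$$

Let $\zeta_b\in\mathbb R^{2m^2}$ have independent centered normal coordinates, with each variance $1/\mu_{b,j}$ used $2m$ times. Call these variances $\sigma_i^2$; all are at most 1.

Let $Z_b$ be a centered Gaussian field with $2m^2$ independent coordinates, the $i$-th having covariance $\sigma_i^2C_++(1-\sigma_i^2)C_-$. Set

$$\varphi_b(x)=\exp\{-m^2|\hat Z_b(x)|^2\},\qquad\bar\varphi_b=E\varphi_b(x).$$

**Lemma 6.** *As measures, the law of $|\zeta_1|$ is at least $2^{-m}$ times the law of $|\zeta_0|$. Moreover $\bar\varphi_b\ge e^{-3m^2}$, and*

$$1-m2^{-m}\le2^{-m}\,\bar\varphi_0/\bar\varphi_1\le1. \tag{12}$$

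Proof - Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. The roots of $\mathcal T_m-\cos\omega_b$ are the numbers $\cos((\omega_b+2\pi j)/m)$. Hence $Ee^{-a|\zeta_b|^2/2}=\mathcal L_b(a)^m$ for $a\ge0$, where

$$\mathcal L_b(a)=\prod_j\frac{\mu_{b,j}}{\mu_{b,j}+a}=\frac{1-\cos\omega_b}{\mathcal T_m(1+a/(2m^2))-\cos\omega_b}.$$

In particular,

$$\mathcal L_1=\frac{\mathcal L_0}{2-\mathcal L_0}=\sum_{k\ge1}2^{-k}\mathcal L_0^k .$$

Raising this to the power $m$ exhibits the law of $|\zeta_1|^2$ as a mixture in which the law of $|\zeta_0|^2$ has weight $2^{-m}$.

The vector $\hat Z_b(x)$ is distributed as $\zeta_b$ plus independent isotropic normal noise of variance $\varsigma^2=C_-(0)+\tau^2\le1/(2m^2)$. Therefore

$$\bar\varphi_b=(1+2m^2\varsigma^2)^{-m^2}\mathcal L_b(a)^m,\qquad a=\frac{2m^2}{1+2m^2\varsigma^2}\in[m^2,2m^2].$$

Since $\mathcal T_m(3/2)\ge2^m$ and $\mathcal T_m(2)\le4^m$, we have $4^{-m}\le\mathcal L_0(a)\le2^{-m}$. This gives the lower bound on $\bar\varphi_b$. It also gives (12), because $2^{-m}\bar\varphi_0/\bar\varphi_1=(1-\mathcal L_0(a)/2)^m$. $\diamond$

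### 4.3 A factor which limits the progress of each pass

**Lemma 7.** *There are a random function $f:\mathbb R^n\to[0,1]$ and a smooth random function $U$ with the following properties.*

F1 *The mean $\bar f=Ef(x)$ is constant and at least $e^{-2\lambda^2}$. For $|x|\le\sqrt n$, $E|f(x)-e^{-U(x)}|\le e^{-c_0\lambda^2}\bar f$.*

F2 *If $|x-y|\ge w$, the law of $(f(x),f(y))$ is within $e^{-\lambda^3}$, in total variation, of the product of its marginals.*

F3 *Suppose $f$ is read at no more than $2T'$ sequentially chosen points, and then a further point $x$ is chosen. The probability that $x$ is farther than $w$ from all of them and that $f(x)>0$ is at most $e^{-c_0\lambda^2}$.*

F4 *With high probability, uniformly on $|x|\le2\sqrt n$, we have $U\ge-o(n)$ and $|\nabla U|=o(\sqrt n)$, and $\nabla^2U$ is a positive semidefinite matrix of trace $o(S)$ plus a matrix of norm $o(1)$.*

*If $S=4\sqrt n$, the construction can be chosen so that the semidefinite term in F4 is zero.*

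Proof - *General $S$.* Let $r=\ell\sqrt n$. Take a homogeneous Poisson process $\{z_i\}$ with mean $\lambda^2$ points in a ball of radius $r$, and put

$$y_i(x)=\frac{r^2-|x-z_i|^2}{2\ell^2}.$$

For $u<n/2$, the expected number of $i$ with $y_i(x)>u$ is $\lambda^2(1-2u/n)^{n/2}\le\lambda^2e^{-u}$. Define

$$f(x)=\frac{1\{y_i(x)\le2\text{ for all }i\}}{1+\sum_{y_i(x)>0}e^{\lambda^3(y_i(x)-1)}},\qquad U(x)=\log\Bigl(1+\sum_{|z_i|\le3r}e^{\lambda^3(y_i(x)-1)}\Bigr).$$

The value $f(x)$ depends only on the Poisson points within distance $r$ of $x$, and equals 1 if there are none. So $\bar f\ge e^{-\lambda^2}$. For $|x|\le\sqrt n$,

$$|f(x)-e^{-U(x)}|\le e^{-\lambda^3}+\sum_{y_i(x)\le0}e^{\lambda^3(y_i(x)-1)}.$$

The right side has mean at most $C\lambda^2e^{-\lambda^3}$, which proves F1.

Two balls of radius $r$ with centers at least $w$ apart meet inside a ball of squared radius $r^2-w^2/4$. Their intersection therefore has mean count at most $\lambda^2e^{-\lambda^4/8}$. Giving one ball an independent copy of the process on the intersection proves F2.

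For F3, reveal at each reading all Poisson points in the corresponding ball. Outside the revealed balls the process is still Poisson. For $f(x)$ to be positive, the ball $\{z:|x-z|^2<r^2-4\ell^2\}$ must be empty. If $x$ is farther than $w$ from all the readings, the unrevealed part of this ball has mean count at least

$$\lambda^2/8-2T'\lambda^2e^{-\lambda^4/8}\ge\lambda^2/10 .$$

This proves F3.

On $|x|\le2\sqrt n$, the terms of $U$ satisfy $|\nabla y_i|\le5\sqrt n/\ell$ and $\nabla^2y_i=-I/\ell^2$. Hence $|\nabla U|\le5\lambda^3\sqrt n/\ell$. Also $\nabla^2U$ is a covariance matrix of trace at most $25\lambda^6n/\ell^2$ plus a matrix of norm at most $\lambda^3/\ell^2$. Since $U\ge0$, F4 follows from (11).

*The case $S=4\sqrt n$.* Let $H$ be a centered Gaussian field with covariance $\exp(-|x-y|^2/\ell^2)$. Define

$$U=\lambda(H+2\lambda),\qquad f=e^{-\lambda(\hat H+2\lambda)}\,1\{-2\lambda\le\hat H\le-\lambda/2\}.$$

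We have $Ee^{-U}=e^{-3\lambda^2/2}$. Replacing $H$ by $\hat H$ changes $e^{-U}$ by at most $Cn\lambda\tau$ in mean absolute value. Under the weight $e^{-\lambda\hat H}$, the variable $\hat H$ is normal with mean $-\lambda(1+\tau^2)$ and variance $1+\tau^2$. So the indicator removes a fraction at most $e^{-c_0\lambda^2}$ of the mass, which proves F1.

At distance $w$ or more, the covariance of $\hat H$ is at most $e^{-\lambda^4/2}$. Thus Lemma 3(ii) gives F2.

For F3, reveal $\hat H$ at each reading. At a point farther than $w$ from all readings, the conditional mean of $\hat H$ is at most

$$\sqrt{2T'}\,e^{-\lambda^4/2}\,\tau^{-1}(y^\top\Sigma^{-1}y)^{1/2}$$

in absolute value. By Lemma 3(i), this exceeds 1 with probability at most $e^{-\lambda^3}$. The conditional variance is at most 2, so a normal tail bound gives F3.

Finally, with high probability Lemma 4 gives $U\ge-\lambda^2\sqrt n$, $|\nabla U|\le\lambda^2\sqrt n/\ell$ and $\|\nabla^2U\|\le\lambda^2\sqrt n/\ell^2\le4\lambda^{-18}$. This proves F4. $\diamond$

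### 4.4 The densities are nearly log-concave

**Lemma 8.** *With high probability, the function $g_b$ in (10) belongs to $\mathcal G(S,1/T)$ and has normalizing constant $(1+o(1))\pi^{n/2}\bar f\bar\varphi_b$. With the second construction of Lemma 7, one also has $\nabla^2V\preceq\lambda^{21}I$.*

Proof - Two independent points from $\gamma$ are at least $\sqrt n/4$ apart, except with probability $e^{-n/2}$. At such points, F2 and Lemmas 3 and 5 bound the covariance of $f\varphi_b$ by $2e^{-\lambda^3}$. Since $\bar f\bar\varphi_b\ge e^{-C\lambda^2}$, Chebyshev's inequality applied to $\int f\varphi_b\,d\gamma$ gives the assertion on the normalizing constant.

Choose a smooth $\psi$ on $[0,\infty)$ with $\psi(s)=m^2s^2$ for $s\le3$, $0\le\psi''\le2m^2$ and $\psi'\le8m^2$. Put $W=\psi(|Z_b|)$. By Lemma 4 and the chain rule, the following bounds hold with high probability on $|x|\le2\sqrt n$. First, $|\nabla W|\le8m^2\lambda^9=o(\sqrt n)$. Second, $\nabla^2W$ is a positive semidefinite matrix, of rank at most $2m^2$ and norm at most $2m^2\lambda^{18}$, plus a matrix of norm at most $8m^2\lambda^{17}/\sqrt n=o(1)$.

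Let $\phi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $|x|\le\sqrt n$ and to 0 on $|x|\ge2\sqrt n$, with $\|\nabla^k\phi\|\le Cn^{-k/2}$ for $k=1,2$. With $\Psi=U+W$, set

$$V(x)=|x|^2+\Psi(0)+\phi(x)\{\Psi(x)-\Psi(0)\}.$$

Since $|\nabla\Psi|=o(\sqrt n)$, the terms of $\nabla^2V$ containing derivatives of $\phi$ have norm $o(1)$. So $\nabla^2V$ is $2I$, plus a matrix of norm $o(1)$, plus a positive semidefinite matrix of trace $o(S)+O(\lambda^{22})=o(S)$. This proves NL2. With the second construction, the semidefinite matrix has norm $O(\lambda^{20})$.

For $|x|\le\sqrt n$,

$$E|\varphi_b(x)-e^{-W(x)}|\le e^{-9m^2}+m\,E|\hat Z_b(x)-Z_b(x)|\le e^{-9m^2}+Cm^2n\tau .$$

Together with F1, Lemma 6 and independence, this gives

$$E|f\varphi_b-e^{-\Psi}|\le e^{-c_0\lambda^2}\bar f\bar\varphi_b .$$

With high probability, both $g_b$ and $e^{-V}$ have mass at most $\pi^{n/2}e^{o(n)-n/7}$ outside this ball. By Markov's inequality, $\int|g_b-e^{-V}|\le T^{-2}\int g_b$ with high probability. Normalizing $e^{-V}$ gives NL1. $\diamond$

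### 4.5 Proof of Theorem 2

Proof - Fix a $(T,R)$-estimator and run it on $g_b$. Generate its draws by rejection: take $T'$ independent proposals from $\gamma$, accept each with probability $f\varphi_b$, and keep the first $T$ accepted. By Lemma 8, at least $T$ are accepted with high probability. Also, with high probability, the proposals are pairwise at least $\sqrt n/4$ apart.

*Distant evaluations return zero.* Define a censored run as follows. In pass $k$, a point farther than $kw$ from all the draws receives the answer 0, and no field is read there. All other points receive their true values. We claim that, with high probability, every censored answer is correct.

A censored point in pass $k$ is farther than $w$ from the draws and from all uncensored points of earlier passes. The only other points at which $f$ has been read are the proposals that were not kept.

Deleting such a proposal does not change the run. The run with a specified proposal deleted is independent of that proposal. So the probability that some proposal which was not kept lies within $w$ of some evaluation point is at most $T'Te^{-n/2}$.

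Conditionally on $\varphi_b$, the readings of $f$ are sequentially chosen. By F3, the probability of any incorrect censored answer is at most $Te^{-c_0\lambda^2}+o(1)=o(1)$. It is therefore enough to study the censored run, which evaluates $\varphi_b$ only within distance $Rw=\rho$ of the draws.

*Nearby evaluations do not reveal $b$.* Condition on $f$ and on proposals that are pairwise at least $\sqrt n/4$ apart. The rejection step and the censored run together read $\hat Z_b$ at no more than $2T'$ lattice points. All of them lie in the balls of radius $2\rho$ around the proposals.

Replace $Z_b$, independently on each ball, by $\zeta_b+\tilde Z$. Here $\zeta_b$ is constant on the ball, and $\tilde Z$ is independent of it and has i.i.d. coordinates with covariance $C_-$. By Lemma 5, this changes the covariance of each coordinate by at most $e^{-\lambda^4}$. Apply Lemma 3(ii) one coordinate at a time. The law of the experiment changes by at most

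$$2m^2\cdot4T'e^{-\lambda^4/2}/\tau=o(1).$$

Now stop conditioning on the proposals. In the new experiment each proposal carries its own *local record*: the values of $|\zeta_b+\tilde Z(x)+\tau\xi_x|$ at the lattice points $x$ of its ball. Given $f$, the pairs consisting of a proposal and its record are i.i.d. The censored run uses only $f$, the kept pairs and its own randomness.

Let $P_b$ be the law of the record at a given location. The law of $\tilde Z+\tau\xi$ is invariant under rotations of $\mathbb R^{2m^2}$, so the law of the record given $\zeta_b$ depends only on $|\zeta_b|$. Lemma 6 therefore gives $P_1\ge2^{-m}P_0$.

At every location the factor $\varphi_b$ has mean $\bar\varphi_b$. Hence an accepted location has law proportional to $f\,d\gamma$, whatever the value of $b$. Given the location, its record has the law $P_b^*$ obtained by weighting $P_b$ with $\varphi_b/\bar\varphi_b$. Since $\varphi_b$ is the same function of the record for both values of $b$, (12) gives

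$$P_1^*\ge2^{-m}\frac{\bar\varphi_0}{\bar\varphi_1}\,P_0^*\ge(1-m2^{-m})\,P_0^* .$$

Thus the two laws of the $T$ kept pairs differ by at most $Tm2^{-m}+o(1)=o(1)$ in total variation. The two laws of $\hat c$ then also differ by $o(1)$.

*Conclusion.* By Lemma 8 and (12), the normalizing constants of $g_0$ and $g_1$ concentrate around two numbers whose ratio is $(1+o(1))2^m\ge T^3$. No value of $\hat c$ is within a factor $2T$ of both. So the two probabilities of $\{c/T\le\hat c\le cT\}$, averaged over the random densities, add up to at most $1+o(1)$.

For one value of $b$ the average is at most $1/2+o(1)$. Some realization of $g_b$ satisfying Lemma 8 then has success probability at most $0.51$. $\diamond$

## 5 Connections with other solutions and lower bounds

**Path sampling and Chib's method**

Lemma 2 integrates along a path of conditional distributions, in the spirit of Gelman and Meng (1998). Like the reduced runs of Chib (1995), it uses conditionals of a joint law. Each posterior draw is therefore an exact starting point anywhere on the path, so the $N$ runs can proceed together. Lemma 1 plays the role that the univariate variance lemmas play in Petris and Tardella (2007). Its Frobenius condition is the familiar one for nonlinear transformations of Gaussian measures (Ramer, 1974).

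**Langevin and Hamiltonian simulation**

Parallel Picard iteration for Langevin diffusions is known from Shen and Lee (2019) and Anari et al. (2024), and Remark 2 is in line with their results. Correcting a kinetic diffusion by an added drift is a standard coupling device (Guillin and Wang, 2012). The additional point in Theorem 1 is that every intermediate iterate stays where $g$ is reliable.

The rate $n^{1/4}$ is also the classical number of leapfrog steps for Hamiltonian Monte Carlo on product targets (Beskos et al., 2013). Theorem 2 shows that, for normalizing constants of nearly log-concave densities, this rate is a barrier for all algorithms with polynomially many evaluations.

**Lower bounds**

The closest earlier result is that of Eldan (2011), who showed that polynomially many uniform points do not determine the volume of a convex body. His estimators make no further evaluations. The plan of comparing two random targets with different masses and similar samples comes from that work.

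Ge et al. (2020) bound the total number of evaluations rather than the number of passes. Bounds on parallel rounds go back to Nemirovski (1994) in optimization. For well-conditioned log-concave sampling, Zhou et al. (2024) treat exponentially small error, and Dogariu (2026) proves a logarithmic bound at constant error. These results do not supply the algorithm with a posterior sample.

Among the ingredients of Section 4, random fields appear in the sampling lower bounds of Zhou and Suzuki (2026). Gaussian spectra with matching moments appear in Chewi et al. (2023). The Poisson obstacles of Lemma 7 are related to the random polytopes of Nazarov (2003) and to Eldan's deletion process.

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. In *Conference on Learning Theory*, 2024.

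A. Beskos, N. Pillai, G. Roberts, J.-M. Sanz-Serna, and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli*, 19:1501–1534, 2013.

N. Brosse, A. Durmus, and É. Moulines. Normalizing constants of log-concave densities. *Electronic Journal of Statistics*, 12:851–889, 2018.

Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 247:90, 2023.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

S. Chib. Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association*, 90:1313–1321, 1995.

E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete & Computational Geometry*, 46:29–47, 2011.

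R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In *Symposium on Theory of Computing*, 2020.

A. E. Gelfand and D. K. Dey. Bayesian model choice: asymptotics and exact calculations. *Journal of the Royal Statistical Society, Series B*, 56:501–514, 1994.

A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 13:163–185, 1998.

A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *Journal of Differential Equations*, 253:20–40, 2012.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

X.-L. Meng and S. Schilling. Warp bridge sampling. *Journal of Computational and Graphical Statistics*, 11:552–586, 2002.

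X.-L. Meng and W. H. Wong. Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statistica Sinica*, 6:831–860, 1996.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, pages 169–187. Springer, 2003.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society, Series B*, 56:3–48, 1994.

R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society*, 26:1031–1112, 2024.

G. Petris and L. Tardella. New perspectives for estimating normalizing constants via posterior simulation. Manuscript, 2007.

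R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15:166–187, 1974.

R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. In *Advances in Neural Information Processing Systems*, 2019.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

H. Zhou, B. Wang, and M. Sugiyama. The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045, 2024.
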